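# Doubly Logarithmic Model-free Learning for the Risk-constrained Linear Quadratic Regulator with Structured Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-free learning for the infinite-horizon linear quadratic regulator (LQR) with risk constraints and a sparse feedback gain. Kwon, Ye, Gupta and Zhu gave a bound of $O(\epsilon^{-4})$ iterations for reaching an $\epsilon$-stationary point, with a guaranteed success probability below $0.9$. For the same oracle and stationarity measure, we give a path-following algorithm that always succeeds and, on every instance, almost surely needs only $O(\log\log(1/\epsilon))$ iterations. No constraint qualification, strict complementarity or growth condition is assumed. With $d$ free gains, an iteration uses $O(d^2)$ cost evaluations and one linear solve. The constants depend on an instance-specific degeneracy index, which the algorithm need not know, and an $O(\epsilon^{-2})$ bound holds whatever its value. A lower bound shows that the doubly logarithmic rate is optimal among guarantees that are independent of the plant order.

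## I. Introduction

The LQR problem is a standard benchmark for learning a controller from observed costs. For a full feedback gain without constraints, policy gradient methods converge globally [2], [3]. Global guarantees are also available under the mean-variance risk constraint of [4], as shown in [5].

In a networked system, the communication graph forces entries of the gain to vanish, and local search aims at a stationary point (SP) [6]. Kwon, Ye, Gupta and Zhu [1] treat constraints and sparsity together through a minimax reformulation. Their Theorem 2 bounds the iterations of stochastic gradient descent with max-oracle by $O(\epsilon^{-4})$. The success probability is at least $0.9-4/\alpha-4/\sqrt{10\alpha}$, where $\alpha$ is a large tuning constant.

General optimization theory offers better exponents. Prox-linear methods need $O(\epsilon^{-2})$ steps for objectives of this form [7]. Higher-order models lower the exponent further, at the price of nonconvex polynomial subproblems [8]. Approximate Fritz John points can be found in $O(\epsilon^{-7/4})$ trust-region steps [9]. Unconstrained problems admit running time $\tilde O(\epsilon^{-4/3})$ [10], and the recent framework [11] transfers rates of unconstrained algorithms to inequality constraints. On a fixed instance, the rate of a descent method is governed by the Łojasiewicz exponent [12], [8], and nearly linear convergence has been obtained under fourth-order growth [13]. However, structured LQR has minima that are flat to any prescribed order (Sec. V). To our knowledge, no method with a polynomial cost per iteration has been shown to converge even linearly on all of its instances.

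Our goal is a superlinear rate on every instance. We smooth the max-oracle by a barrier of weight $\tau$ and add a small random linear term. The critical points of the smoothed objective then lie on curves that are analytic in a root of $\tau$. Along such a curve, extrapolation takes us from $\tau$ to $\tau^2$ with a fixed number of Newton steps.

The main difficulty is that the Newton basin shrinks like an unknown power of $\tau$. Extrapolation of sufficiently high order is more accurate than this power, and it needs no derivatives of the costs beyond the second. The closest earlier idea is the power-series endgame of Morgan, Sommese and Wampler [14], which estimates a singular root from samples of a homotopy path. Extrapolation of barrier trajectories goes back to [15], random perturbation to regularize a path to [16], and analytic reparametrization of semidefinite central paths is studied in [17]. Deflation [18] also restores quadratic convergence, for isolated roots and with higher derivatives. Our contribution is a globally convergent derivative-free method for the nonsmooth constrained problem, its iteration bound, and a matching lower bound on LQR instances.

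Sec. II states the problem. Sec. III develops the algorithm with derivative access, and Sec. IV makes it model-free. Sec. V gives degenerate examples and the lower bound, and Sec. VI concludes. Proofs are in the Appendix.

**Notations:** Structured gains are identified with vectors in $\mathbb R^d$, and all derivatives refer to these coordinates. We write $\|\cdot\|$ for the Euclidean norm and its induced norms, $\sigma_{\min}$ for the least singular value, and $[u]_+=\max\{u,0\}$. In the theorems, $O(\cdot)$ hides absolute constants. Operations are counted in real arithmetic with roots.

## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-Kx_t,$$
with $x_t\in\mathbb R^n$ and unknown $A,B$. The noise is uncorrelated across time, with mean $\bar w$ and covariance $W$. The gain lies in the space $\mathcal K\cong\mathbb R^d$ of matrices with a given sparsity pattern. Let $\mathcal S\subset\mathcal K$ be the open semialgebraic set of stabilizing gains. The problem is
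$$\min_{K\in\mathcal S}R_0(K)\quad\text{s.t.}\quad R_i(K)\le c_i,\quad i=1,\dots,q,$$
where
$$R_i(K)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big[x_t^\top Q_ix_t+u_t^\top S_iu_t+a_i^\top x_t\big].$$
Here $Q_i,S_i\succeq0$ and $a_0=0$. The linear terms accommodate the mean-variance risk [4]. The stationary mean and covariance solve nonsingular linear systems whose coefficients are polynomial in $K$. Hence each $R_i$ is rational, with no pole in $\mathcal S$.

Put $f_0=R_0$ and $f_i=R_i-c_i$. Following [1], fix $\mathcal Y=[0,\Lambda]^q$ with $\Lambda>0$, and define
$$\mathcal L(K,\lambda)=f_0(K)+\sum_{i=1}^q\lambda_if_i(K),\qquad \Phi(K)=\max_{\lambda\in\mathcal Y}\mathcal L(K,\lambda).$$
Thus $\Phi=f_0+\Lambda\sum_{i\ge1}[f_i]_+\ge0$. We set $\Phi=+\infty$ outside $\mathcal S$.

As in [1], the analysis takes place on a compact sublevel set. We are given $K^0\in\mathcal S$, not necessarily feasible, and assume that
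$$\mathcal G=\{K\in\mathcal S:\Phi(K)\le\Phi(K^0)+1\}$$
is compact. This holds when $Q_0,S_0,W\succ0$, because $R_0$ is then coercive [19].

We collect the problem constants into one known bound $\kappa\ge2$ such that:

- $d,q,\Lambda\le\kappa$, and $\|K\|\le\kappa$ on $\mathcal G$;
- the closed $1/\kappa$-neighborhood $\mathcal N$ of $\mathcal G$ lies in $\mathcal S$;
- each $f_i$ and its first three derivatives have norm at most $\kappa$ on $\mathcal N$.

Such a $\kappa$ exists by compactness. On $\mathcal N$, the value, gradient and Hessian of $\mathcal L(\cdot,\lambda)$ are bounded by $\kappa+\kappa^3<\kappa^4$. We use the smoothness bound $\ell_0=\kappa^6$ and, with $\mu_0=1/(2\ell_0)$, the Moreau envelope
$$\Phi_{\mu_0}(K)=\min_{K'}\ \Phi(K')+\ell_0\|K'-K\|^2 .$$
For $K\in\mathcal G$, a minimizer lies at distance less than $1/\kappa$ from $K$, where the minimized function is strongly convex. So the minimizer $K^\sharp$ is unique and $\nabla\Phi_{\mu_0}(K)=2\ell_0(K-K^\sharp)$. A gain $K\in\mathcal G$ is an **$\epsilon$-SP** if $\|\nabla\Phi_{\mu_0}(K)\|\le\epsilon$, which is the criterion of [1].

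## III. A Primal Path-Following (PF) Approach

For $\tau>0$, replace the max-oracle by
$$h_\tau(u)=\max_{0<\lambda<\Lambda}\Big\{\lambda u+\tau\log\frac{4\lambda(\Lambda-\lambda)}{\Lambda^2}\Big\}.$$
Its maximizer is
$$\lambda_\tau(u)=\frac\Lambda2\Big(1+\frac{\Lambda u}{2\tau+\sqrt{4\tau^2+\Lambda^2u^2}}\Big).$$
Let $\omega_\tau(u)=\min\{\lambda_\tau(u),\Lambda-\lambda_\tau(u)\}$. Draw $V$ once, uniformly from the unit ball of $\mathcal K$, and define
$$F_\tau(K)=f_0(K)+\sum_{i=1}^qh_\tau(f_i(K))+\tau V^\top K,$$
$$H_\tau=\ell_0I+\frac4\tau\sum_{i=1}^q\omega_\tau(f_i)^2\,\nabla f_i\nabla f_i^\top,\qquad \gamma_\tau=\big(\nabla F_\tau^\top H_\tau^{-1}\nabla F_\tau\big)^{1/2}.$$
The scaled gradient norm $\gamma_\tau$ certifies stationarity for the original problem.

**Lemma 1 (Smoothness and certificate).** *Let $0<\tau\le\kappa^{-20}$. On $\mathcal N$,*
$$|F_\tau-\Phi|\le\tfrac14,\qquad \|\nabla^2F_\tau\|,\ \|H_\tau\|\le\tau^{-2},\qquad\|\nabla^3F_\tau\|\le\tau^{-3}.\tag{1}$$
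*If $K\in\mathcal G$ and $\gamma_\tau(K)\le\sqrt\tau/2$, then $K$ is a $\kappa^{10}\sqrt\tau$-SP, and some $\lambda\in\mathcal Y$ satisfies*
$$\|\nabla_K\mathcal L(K,\lambda)\|\le\sqrt{\ell_0\tau},\qquad\Phi(K)-\mathcal L(K,\lambda)\le2q\tau.\tag{2}$$

To prepare for the model-free setting, we allow derivative errors. A **$\zeta$-estimate** at $(K,\tau)$ consists of a vector $\hat g$ and symmetric matrices $\hat D,\hat H$ that are within $\zeta$ of $\nabla F_\tau(K)$, $\nabla^2F_\tau(K)$ and $H_\tau(K)$, respectively. An **iteration** requests one estimate and solves at most one linear system. Algorithm 1 provides global convergence.

> **Algorithm 1: Descent$(\tau,\theta)$**
>
> 1. Set $K\leftarrow K^0$.
> 2. Obtain a $\theta$-estimate at $(K,\tau)$ and set $\hat\gamma=(\hat g^\top\hat H^{-1}\hat g)^{1/2}$.
> 3. If $\hat\gamma\le\theta$, return $K$. Otherwise set $K\leftarrow K-(\theta/\hat\gamma)\hat H^{-1}\hat g$ and go to step 2.

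**Lemma 2 (Descent).** *Let $0<\tau\le\kappa^{-20}$ and $0<\theta\le\sqrt\tau/4$. Algorithm 1 stays in $\mathcal G$ and stops within $\kappa^6\theta^{-2}$ iterations. Its output $\bar K$ satisfies $\gamma_\tau(\bar K)\le2\theta$, and the ball of radius $\kappa^{-5}$ about $\bar K$ lies in $\mathcal G$.*

Acceleration relies on the behavior of the critical points as $\tau\to0$. Call an integer $\nu\ge1$ **admissible** if the following two conditions hold.

**(a)** For all $K\in\mathcal G$ and $0<\tau\le\kappa^{-\nu}$,
$$\|\nabla F_\tau(K)\|+\sigma_{\min}(\nabla^2F_\tau(K))\ge2\tau^\nu .$$

**(b)** Whenever $0<\tau\le\kappa^{-\nu^2}$ and $K\in\mathcal G$ is critical for $F_\tau$, there are an integer $p\in[1,\nu]$ and a smooth curve $\xi:[0,\kappa^{-\nu}]\to\mathcal G$ with
$$\xi(\tau^{1/p})=K,\qquad\nabla F_{s^p}(\xi(s))=0\ \ (s>0),\qquad\|\xi^{(j)}\|\le j!\,\kappa^{\nu j}\ \ (j\ge1).$$

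These conditions do not restrict the instance.

**Lemma 3 (Finite index).** *For every instance and almost every $V$, all sufficiently large integers are admissible.*

The least admissible integer is the **degeneracy index** $\nu_*$. It depends on the instance, $\kappa$ and $V$, but not on $\epsilon$. For a guess $\nu$ of this index, set
$$\beta=(\nu+1)(\nu+2),\qquad M=4\beta+1,\qquad N=\lceil2\log_2M\rceil,\qquad\tau_\nu=\kappa^{-23\nu^2}.$$

> **Algorithm 2: Square$(K,s;\nu,p)$**
>
> 1. For $j=0,\dots,M$, set $s_j=s+js^{\beta+2}$. Starting from $K$, take $N$ Newton steps $K'\leftarrow K'-\hat D^{-1}\hat g$ on $F_{s_j^p}$, using $s^{3M^2}$-estimates. Call the result $K_j$.
> 2. Return the value at $s^2$ of the polynomial of degree at most $M$ through the points $(s_j,K_j)$.

**Lemma 4 (Squaring).** *Let $\nu$ be admissible, and let $p,\xi$ be as in (b). Suppose that $0<s\le\kappa^{-23\nu}$ and $\|K-\xi(s)\|\le s^\beta$. Then all Newton steps in Algorithm 2 are well defined, and those for node $j$ stay within $s^{\beta-1}$ of $\xi(s_j)$. The output $K^+$ satisfies*
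$$\|K^+-\xi(s^2)\|\le(s^2)^\beta .$$

The conclusion is the hypothesis with $s^2$ in place of $s$, so Algorithm 2 can be repeated. Algorithm 3 searches over the unknown $\nu$ and $p$, while a descent thread serves as a safeguard.

> **Algorithm 3: Path Following with smoothed max-oracle (PFmax)**
>
> **Inputs:** $K^0,\Lambda,\kappa,\epsilon$.
>
> Draw $V$ and set $\tau_\epsilon=\kappa^{-20}\epsilon^2$. Alternate iterations of the two threads until one returns.
>
> **Thread A.** Return Descent$(\tau_\epsilon,\sqrt{\tau_\epsilon}/4)$.
>
> **Thread B.** For $\nu=1,2,\dots$, compute $\bar K=$ Descent$(\tau_\nu,\tau_\nu^{2\beta})$ and run the following trial for each $p=1,\dots,\nu$.
>
> 1. Set $(K,s)\leftarrow(\bar K,\tau_\nu^{1/p})$.
> 2. While $s^p>\tau_\epsilon$, set $(K,s)\leftarrow(\text{Square}(K,s;\nu,p),\,s^2)$.
> 3. Obtain an $s^p$-estimate at $(K,s^p)$. Return $K$ if $\|\hat g\|\le2s^p$.
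>
> Abandon a trial as soon as a Newton matrix is singular or a generated point is farther than $\kappa^{-5}$ from $\bar K$.

**Theorem 1.** *Let $0<\epsilon\le1/4$. For every $V$, Algorithm 3 requests estimates only in $\mathcal G$ and returns an $\epsilon$-SP. Its number of iterations satisfies*
$$J\le\min\Big\{\kappa^{O(1)}\epsilon^{-2},\ \ \kappa^{O(\nu_*^4)}+O\big(\nu_*^4\log(2\nu_*)\big)\log_2\log_2\frac1\epsilon\Big\},\tag{3}$$
*and $\nu_*<\infty$ with probability one.*

The proof is in Appendix A. The limit $\xi(0)$ of the tracked curve may be a non-isolated SP, and its active constraint gradients may be linearly dependent.

**Remark 1 (Size of the index).** The second term in (3) depends on $d$, $q$ and $n$ only through $\kappa$ and $\nu_*$, and it is polynomial in $\kappa$ for bounded $\nu_*$. We prove no uniform bound on $\nu_*$, and the absolute constants are large. Thus the improvement over [7] is an instance-wise one for small $\epsilon$. Uniformly over instances, (3) matches the exponent of [7].

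## IV. Zero-order PF for Model-free Learning

Now the learner can only request an **evaluation**, which returns $R_0(K),\dots,R_q(K)$ at a structured gain $K$. This is the information used by the max-oracle in [1]. Let $e_1,\dots,e_d$ be the coordinate vectors of $\mathcal K$.

> **Algorithm 4: Zero-order $\zeta$-estimate at $(K,\tau)$**
>
> 1. Set $r=\zeta\tau^4$. Evaluate the costs at $K$, $K+re_j$ and $K+re_j+re_l$ for $1\le j\le l\le d$.
> 2. Estimate each $\nabla f_i$ and $\nabla^2f_i$ by first and second forward differences.
> 3. Substitute these estimates and the observed values into the formulas for $\nabla F_\tau$, $\nabla^2F_\tau$ and $H_\tau$.

**Theorem 2 (Main result).** *Let $0<\epsilon\le1/4$, and run Algorithm 3 with the estimates of Algorithm 4.*

1. *Every evaluated gain is structured and stabilizing, and the output is always an $\epsilon$-SP.*
2. *The number of iterations obeys (3). Each uses $(d+1)(d+2)/2$ evaluations and $O((d+q)d^2)$ operations. Each extrapolation adds $O(\nu_*^4+\nu_*^2d)$ operations.*
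3. *These statements remain true under arbitrary evaluation errors of size at most $(\epsilon/\kappa)^{C\nu_*^4}$, for an absolute constant $C$.*

*In particular, on every instance and with probability one, the evaluations and the total work are bounded by an $\epsilon$-independent multiple of $\log_2\log_2(1/\epsilon)$.*

The proof is in Appendix B. Like [1], the theorem counts evaluations of the average costs. It does not count the time steps needed to estimate them.

**Remark 2 (Full feedback).** Suppose that $K$ is unrestricted, $\bar w=0$ and $Q_0,S_0,W\succ0$. Then $\mathcal L(\cdot,\lambda)$ is an LQR cost plus a constant. Gradient domination [2] gives
$$\mathcal L(K,\lambda)-\min_{K'\in\mathcal S}\mathcal L(K',\lambda)\le C'\|\nabla_K\mathcal L(K,\lambda)\|^2,$$
with a plant-dependent $C'$ that is uniform on the compact set $\mathcal Y$. Since $\min\mathcal L(\cdot,\lambda)\le\min\Phi$, (2) shows that the output satisfies $\Phi(K)-\min\Phi\le(1+C')\epsilon^2$. In this case PFmax reaches a global near-minimizer at the rate (3).

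## V. Worst-case Examples

We examine the bounds on an explicit family of plants. Take a polynomial $P(k)=\sum_{j=0}^{D-1}p_jk^j$ and a scalar $\vartheta$. The states are $v_0,\dots,v_D,y,z,o$, with dynamics
$$v_0^+=w,\qquad v_j^+=v_{j-1}+w,\qquad y^+=v_0-u+w,$$
$$z^+=y+\tfrac12\sum_{j<D}p_jv_{j+1}+w,\qquad o^+=\vartheta v_0+w .$$
Each occurrence of $w$ is a separate independent standard Gaussian noise. The policy is $u=-ky$, there are no constraints, and the stage cost is $y^2+z^2+o^2+u^2+\sum_j2^{-j}v_j^2$.

The loop is stable exactly when $|k|<1$. In steady state the $v_j$ are uncorrelated, and
$$\mathbb Ev_j^2=j+1,\qquad\mathbb Eyv_0=0,\qquad\mathbb Eyv_{j+1}=k^j,\qquad\mathbb Ey^2=\frac2{1-k^2}.$$
Therefore
$$R_0(k)=c+\frac{6k^2}{1-k^2}+P(k),\tag{4}$$
where
$$c=6+\sum_{j\le D}2^{-j}(j+1)+\vartheta^2+\tfrac14\sum_{j<D}(j+2)p_j^2 .$$

For an integer $m\ge2$, the choice $P=-6(k^2+k^4+\dots+k^{2m-2})$ gives $R_0=c+6k^{2m}/(1-k^2)$. On this instance, gradient descent with max-oracle and the prox-linear method both reduce to gradient descent. With a small fixed stepsize and a nonzero start, their $j$-th iterate has order $j^{-1/(2m-2)}$. They therefore need on the order of $\epsilon^{-1+1/(2m-1)}$ iterations, whereas PFmax needs on the order of $\log\log(1/\epsilon)$.

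The same family shows that this rate cannot be improved. The argument, in Appendix C, is a randomized version of the interpolation argument that limits the order of root-finding methods [20].

**Theorem 3.** *There are absolute constants $\kappa_0,\nu_0$ with the following property. Let $0<\epsilon\le1/4$, and let a randomized algorithm make at most $\log_3\log_2(1/\epsilon)-3$ exact evaluations. Then it returns an $\epsilon$-SP with probability less than $1/40$ on some instance with $d=1$, $\kappa=\kappa_0$, and $\nu_*\le\nu_0$ for every $V$.*

**Remark 3 (Plant order).** The order of the hard plants grows as $\epsilon\to0$, and this is necessary. For bounded $n$, finitely many exact values determine the rational costs by interpolation, after which quantifier elimination finds an SP. That procedure has a cost exponential in the dimensions even on benign instances. Theorems 2 and 3 determine the dependence on $\epsilon$ for guarantees that do not involve $n$.

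## VI. Conclusions

For risk-constrained LQR with structured feedback, the $O(\epsilon^{-4})$ guarantee of [1] can be replaced by a doubly logarithmic one on every instance. The output is always stationary to the requested accuracy, and each iteration needs only finite differences and a linear solve. Useful a priori bounds on the degeneracy index, a shorter initial phase and a numerically practical implementation remain open.

## Appendix

### A. Proof of Theorem 1

We prove the four lemmas and then count iterations.

**Proof of Lemma 1.** Write $\lambda=\lambda_\tau(u)$ and $\omega=\omega_\tau(u)\le\kappa/2$. The optimality condition is $u=\tau/(\Lambda-\lambda)-\tau/\lambda$. The envelope theorem and implicit differentiation give
$$h_\tau'=\lambda,\qquad h_\tau''=\frac1{\tau(\lambda^{-2}+(\Lambda-\lambda)^{-2})}\le\frac{\omega^2}\tau,\qquad|h_\tau'''|\le\frac{2\omega^3}{\tau^2}.\tag{5}$$
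The same condition shows that $u$ has the sign of $\lambda-\Lambda/2$, and that
$$\Lambda[u]_+-\lambda u=\omega|u|\le\tau,\qquad\tau/\omega\le|u|+2\tau/\Lambda.\tag{6}$$
Since $4\lambda(\Lambda-\lambda)/\Lambda^2\ge2\omega/\Lambda$, we obtain
$$0\le\Lambda[u]_+-h_\tau(u)\le\tau+\tau\log\Big(1+\frac{\Lambda|u|}{2\tau}\Big)\le\tau+\sqrt{\Lambda|u|\tau}.$$
Thus $|F_\tau-\Phi|\le3\kappa\tau+\kappa^2\sqrt\tau\le1/4$ on $\mathcal N$. By (5) and the chain rule, $\|\nabla^2F_\tau\|$ and $\|H_\tau\|$ are at most $\kappa^7/\tau$, and $\|\nabla^3F_\tau\|\le\kappa^8/\tau^2$. This proves (1).

For the certificate, put
$$Z=H_\tau^{-1}\nabla F_\tau,\qquad\omega_i=\omega_\tau(f_i(K)),\qquad\alpha_i=\frac4\tau\omega_i^2\,\nabla f_i^\top Z .$$
Then
$$\gamma_\tau^2=\ell_0\|Z\|^2+\frac4\tau\sum_i\omega_i^2(\nabla f_i^\top Z)^2,$$
so $|\alpha_i|\le2\omega_i\gamma_\tau/\sqrt\tau\le\omega_i$. Hence $\lambda_i:=\lambda_\tau(f_i)-\alpha_i$ lies in $[0,\Lambda]$. Moreover,
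$$\nabla_K\mathcal L(K,\lambda)=\ell_0Z-\tau V,$$
which has norm at most $\sqrt{\ell_0}\gamma_\tau+\tau\le\sqrt{\ell_0\tau}$. By (6), $\Phi(K)-\mathcal L(K,\lambda)\le\sum_i2\omega_i|f_i|\le2q\tau$. This proves (2).

Finally, let $\rho=\|K^\sharp-K\|$. The definition of $K^\sharp$, smoothness and (2) give
$$\Phi(K)\ge\mathcal L(K^\sharp,\lambda)+\ell_0\rho^2\ge\Phi(K)-2q\tau-\sqrt{\ell_0\tau}\,\rho+\tfrac12\ell_0\rho^2 .$$
Therefore $2\ell_0\rho\le4(1+\sqrt q)\sqrt{\ell_0\tau}\le\kappa^{10}\sqrt\tau$. ∎

**Proof of Lemma 2.** By (5), $1/\omega_\tau$ is $1/\tau$-Lipschitz. If $\omega_\tau(u)|\delta|\le\tau/2$, then $\omega_\tau\le2\omega_\tau(u)$ between $u$ and $u+\delta$. Hence
$$h_\tau(u+\delta)\le h_\tau(u)+\lambda_\tau(u)\delta+2\omega_\tau(u)^2\delta^2/\tau .$$

Let $K\in\mathcal G$ and $\Delta^\top H_\tau\Delta\le\tau$. Then $\|\Delta\|\le1/\kappa$, and the last inequality applies with $u=f_i(K)$ and $\delta=\nabla f_i^\top\Delta$. Each $f_i$ differs from its linearization by at most $\kappa\|\Delta\|^2/2$, and $h_\tau$ is $\Lambda$-Lipschitz. It follows that
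$$F_\tau(K+\Delta)\le F_\tau(K)+\nabla F_\tau^\top\Delta+\tfrac12\Delta^\top H_\tau\Delta.\tag{7}$$

We have $H_\tau\succeq64I$ and $\hat H\succeq63I$. A step of Algorithm 1 satisfies $\Delta^\top\hat H\Delta=\theta^2$, so
$$\|\Delta\|\le\theta/7,\qquad\Delta^\top H_\tau\Delta\le1.03\,\theta^2\le\tau,\qquad\nabla F_\tau^\top\Delta\le-\theta^2+\theta^2/7 .$$
By (7), the step decreases $F_\tau$ by at least $\theta^2/3$. By (1) and induction, every iterate has $\Phi\le\Phi(K^0)+1/2$. Since $F_\tau\ge-1/4$ on $\mathcal G$, the number of iterations is at most $1+3(\Phi(K^0)+1/2)\theta^{-2}\le\kappa^6\theta^{-2}$.

At termination, $H_\tau\succeq(62/63)\hat H$ gives $\gamma_\tau\le1.01\hat\gamma+\theta/8\le2\theta$. The claim about the ball follows because $\Phi$ is $\kappa^4$-Lipschitz on it. ∎

**Proof of Lemma 3.** We use three classical facts; see [21] for background.

- **Tarski–Seidenberg.** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
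- **Cylindrical decomposition.** A semialgebraic subset of $(0,\tau')\times\mathbb R^d$ with finite fibers is, over some $(0,\tau'')$, a finite union of graphs of continuous semialgebraic maps.
- **Puiseux's theorem.** For a bounded semialgebraic map $X$ on $(0,\tau')$, there is an integer $p\ge1$ such that $X(s^p)$ agrees, for small $s>0$, with a map holomorphic near $0$.

The map $G(K,\tau)=\nabla F_\tau(K)-\tau V$ is smooth, semialgebraic and independent of $V$. Consider the semialgebraic set
$$\{(V,\tau):0<\tau\le1,\ \exists K\in\mathcal G,\ G(K,\tau)=-\tau V,\ \det D_KG(K,\tau)=0\}.$$
By Sard's theorem, its section at each $\tau$ has measure zero. By Fubini's theorem, for almost every $V$ its section at $V$ has measure zero and is therefore finite.

Fix such a $V$. For all small $\tau$, every critical point of $F_\tau$ in $\mathcal G$ is nondegenerate. By compactness,
$$\phi(\tau)=\min\Big\{1,\ \min_{K\in\mathcal G}\big[\|\nabla F_\tau(K)\|+\sigma_{\min}(\nabla^2F_\tau(K))\big]\Big\}$$
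is then positive. It is also semialgebraic, so its Puiseux series has a positive leading term. This gives (a) for all large $\nu$.

Nondegenerate critical points are isolated, so there are finitely many in $\mathcal G$ for each small $\tau$. They form finitely many bounded semialgebraic branches. Each branch equals $\xi(\tau^{1/p})$ for some $p$ and some $\xi$ holomorphic near $0$. Choose $r_0>0$ and $C_0\ge1$ such that all these maps are holomorphic and bounded by $C_0$ on $|s|\le2r_0$. Cauchy's estimate gives $\|\xi^{(j)}\|\le j!(C_0/r_0)^j$ on $[0,r_0]$ for $j\ge1$. This gives (b) for all large $\nu$. ∎

**Proof of Lemma 4.** Put $b=\beta-2=\nu(\nu+3)$ and $\zeta=s^{3M^2}$. The bound on $s$ implies $M+1\le1/s$ and $2\kappa^\nu s\le\sqrt s$. Hence $s\le s_j\le s+s^{\beta+1}\le2s$, and
$$\|K-\xi(s_j)\|\le s^\beta+\kappa^\nu s^{\beta+1}\le s^{b+1}.$$

*Newton steps.* Fix $j$ and let $\tau=s_j^p$. Both (1) and (a) apply at this level, and $\tau^{\nu+3}\ge s^b$. By (a), the Hessian at $\xi(s_j)$ has least singular value at least $2\tau^\nu$. At a point at distance $e\le s^{b+1}$ from $\xi(s_j)$, we therefore have
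$$\sigma_{\min}(\hat D)\ge2\tau^\nu-\tau^{-3}e-\zeta\ge\tau^\nu .$$
By Taylor's theorem, the distance after one Newton step is at most
$$\tau^{-\nu}\big(\tfrac12\tau^{-3}e^2+\zeta e+\zeta\big)\le s^{-b}\big(\tfrac12e^2+2\zeta\big).$$

Let $E_i$ be the distance after $i$ steps, divided by $s^b$. Since $M^2\le2^N<2M^2$, we have $2\zeta s^{-2b}\le\frac12s^{2^N}$. Thus
$$E_0\le s,\qquad E_{i+1}\le\tfrac12E_i^2+\tfrac12s^{2^N}.$$
Induction gives $E_i\le s^{2^i}$ for $i\le N$. All steps are therefore well defined and stay within $s^{\beta-1}$ of $\xi(s_j)$, and $\|K_j-\xi(s_j)\|\le s^{M^2}$.

*Extrapolation.* Interpolating the exact values $\xi(s_j)$ would give an error at $s^2$ of at most
$$\frac{\sup\|\xi^{(M+1)}\|}{(M+1)!}\prod_{j=0}^M|s^2-s_j|\le(2\kappa^\nu s)^{M+1}\le s^{2\beta+1}.$$
This is the scalar remainder formula, applied to each unit projection of $\xi$.

Each Lagrange weight at $s^2$ has modulus at most $s^{-(\beta+2)M}$. The errors in the $K_j$ therefore contribute at most
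$$(M+1)s^{M^2-(\beta+2)M}\le s^{(3\beta-1)M-1}\le s^{2\beta+1}.$$
The total error is at most $2s^{2\beta+1}\le s^{2\beta}$. ∎

**Completion of the proof.**

*Correctness.* Lemma 2 and the abandonment rule keep all requests in $\mathcal G$, at levels $\tau\le\kappa^{-20}$. An output of Thread A has $\gamma_{\tau_\epsilon}\le\sqrt{\tau_\epsilon}/2$. An output of Thread B has $\gamma_\tau\le\|\nabla F_\tau\|\le3\tau\le\sqrt\tau/2$ for some $\tau\le\tau_\epsilon$, whether or not its guesses were right. In both cases Lemma 1 shows that the output is an $\epsilon$-SP. Thread A stops within $16\kappa^{26}\epsilon^{-2}$ iterations, which gives the first term in (3).

*Reaching a curve.* Suppose that Thread B reaches stage $\nu=\nu_*$, and write $\tau=\tau_\nu$. By Lemma 2 and (1),
$$\|\nabla F_\tau(\bar K)\|\le\|H_\tau\|^{1/2}\gamma_\tau(\bar K)\le2\tau^{2\beta-1}\le\tau^\nu .$$
Condition (a) then gives $\|\nabla^2F_\tau(\bar K)^{-1}\|\le\tau^{-\nu}$.

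Consider the map $K\mapsto K-\nabla^2F_\tau(\bar K)^{-1}\nabla F_\tau(K)$ on the ball of radius $\tau^\beta$ about $\bar K$. This ball lies in $\mathcal G$. Since $\beta\ge\nu+5$, the map has Lipschitz constant at most $\tau^{\beta-\nu-3}\le1/2$, and it moves the center by at most $2\tau^{2\beta-1-\nu}\le\tau^\beta/2$. It therefore has a fixed point in the ball, which is a critical point of $F_\tau$.

Let $p$ and $\xi$ be given by (b) for this point, and put $\bar s=\tau^{1/p}$. Then $\bar s\le\kappa^{-23\nu}$ and $\|\bar K-\xi(\bar s)\|\le\bar s^\beta$.

*Following the curve.* In trial $p$, Lemma 4 applies to every round by induction. Each generated point lies within $\bar s$ of $\xi([0,2\bar s])$. Its distance from $\bar K$ is thus at most $2\bar s+2\kappa^\nu\bar s\le\kappa^{-5}$, so the trial is never abandoned. At the final level $\tau'=s^p$, (1) and $\beta\ge4p$ give
$$\|\nabla F_{\tau'}(K)\|\le(\tau')^{-2}s^\beta\le\tau'.$$
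The test in step 3 therefore passes. Thread B stops no later than stage $\nu_*$.

*Counting.* The descent in stage $\nu$ takes at most $\kappa^6\tau_\nu^{-4\beta}=\kappa^{O(\nu^4)}$ iterations. Every trial, successful or not, has at most
$$\lceil\log_2\log_2(1/\tau_\epsilon)\rceil\le\log_2\log_2(1/\epsilon)+O(\log\kappa)$$
rounds. Each round takes $(M+1)N=O(\nu^2\log(2\nu))$ iterations. Summing over $p\le\nu\le\nu_*$ gives the second term in (3), and alternating the threads at most doubles the count. Lemma 3 gives $\nu_*<\infty$ almost surely. ∎

### B. Proof of Theorem 2

It suffices to show that Algorithm 4 returns a $\zeta$-estimate whenever $K\in\mathcal G$, $\tau\le\kappa^{-20}$, $\zeta\le1$, and the evaluation errors are at most $r^3$.

All probes lie in $\mathcal K$ within $2r\le1/\kappa$ of $K$. They therefore belong to $\mathcal N$ and are stabilizing. By Taylor's theorem, a first difference quotient has error at most $\kappa r/2+2r^2$, and a second difference quotient has error at most $\kappa r+4r$. So the value, gradient and Hessian of each $f_i$ are known to within $\zeta'=3\kappa^2r$ in norm.

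The quantities to be estimated are $H_\tau$ and
$$\nabla F_\tau=\nabla f_0+\sum_ih_\tau'(f_i)\nabla f_i+\tau V,$$
$$\nabla^2F_\tau=\nabla^2f_0+\sum_i\big[h_\tau'(f_i)\nabla^2f_i+h_\tau''(f_i)\nabla f_i\nabla f_i^\top\big].$$
By (5), $h_\tau'$ and $\omega_\tau$ are $\kappa^2/(4\tau)$-Lipschitz, and $h_\tau''$ is $\kappa^3/(4\tau^2)$-Lipschitz. Replacing one factor at a time bounds each of the three errors by
$$\kappa^{10}\zeta'/\tau^2=3\kappa^{12}\tau^2\zeta\le\zeta .$$

Theorem 1 now applies. Forming the estimates takes $O((q+1)d^2)$ operations, and the linear solve takes $O(d^3)$. An extrapolation takes $O(M^2+Md)$ operations.

Finally, Algorithm 2 is called only with $s\ge s^p>\tau_\epsilon$, and a final test has level at least $\min\{\tau_\nu,\tau_\epsilon^2\}$. Up to stage $\nu_*$, every requested $\zeta$ and $\tau$ is therefore at least $(\epsilon/\kappa)^{O(\nu_*^4)}$. The same holds for the tolerance $r^3$, which proves part 3. ∎

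### C. Proof of Theorem 3

Let the algorithm make $T$ evaluations, where $3^{T+3}\le\log_2(1/\epsilon)$.

*The random instance.* In (4), take $D=T+2$, $K^0=0$ and $p_j=8^{-j-1}Z_j$, with independent standard Gaussian $Z_j$. Let $\Omega$ be the event that $|Z_j|\le2^{j+2}$ for all $j$. Chebyshev's inequality gives $\mathbb P(\Omega)\ge11/12$.

On $\Omega$ we have $|p_j|\le4^{-j}/2$. We may therefore choose $\vartheta^2=1-\frac14\sum_j(j+2)p_j^2$, which makes $c\le11$ independent of $Z$. Off $\Omega$, we answer queries by formula (4) with the same $c$. Every answer is then an affine function of $Z$.

On $\Omega$, we have $|P'|\le2/9$ and $|P''|\le4/27$ on $(-1,1)$. Hence $R_0''\ge11$ on $(-1,1)$, and $R_0''\le50$ on $[-\frac12,\frac12]$. The unique minimizer satisfies $|k^*|\le1/40$, and $\mathcal G\subset[-0.42,0.42]$.

The functions $R_0$ are holomorphic and uniformly bounded on $|k|\le1/2$, so one absolute $\kappa_0$ serves for all of them. Condition (a) follows from $R_0''\ge11$. Condition (b) holds for an absolute $\nu_0$, with $p=1$ and $\xi(s)=(R_0')^{-1}(-sV)$. Indeed, by the holomorphic inverse function theorem, this curve is holomorphic and bounded on a disc of absolute radius.

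If $k$ is an $\epsilon$-SP, its proximal point satisfies $|R_0'(k^\sharp)|\le\epsilon$ and $|k-k^\sharp|\le\mu_0\epsilon$. Thus $|k-k^*|\le\epsilon$.

*The probability of approaching $k^*$.* Fix the internal randomness of the algorithm. Denote its queries by $k_1,\dots,k_T$ and its output by $k_{T+1}$. We may assume that all lie in $(-1,1)$, since other queries carry no information and other outputs fail.

Set $\delta_j=2^{-6\cdot3^j}$, so that $\epsilon\le\delta_{T+1}$. Let $\mathcal E_j$ be the event that $\Omega$ holds and $j$ is the first index with $|k_j-k^*|\le\delta_j$. Success on $\Omega$ implies one of $\mathcal E_1,\dots,\mathcal E_{T+1}$. On $\mathcal E_j$,
$$|k_j-k_i|\ge\delta_i/2\quad(i<j),\qquad|R_0'(k_j)|\le50\delta_j.\tag{8}$$

Condition on the first $j-1$ answers, but not on $\Omega$. These answers determine $k_1,\dots,k_j$, and hence whether the first part of (8) holds. The conditional law of $Z$ is Gaussian. Its covariance is the orthogonal projector onto the vectors whose polynomial vanishes at $k_1,\dots,k_{j-1}$.

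One such polynomial is $\pi(k)=\prod_{i\le j}(k-k_i)$. Its coefficients have absolute sum at most $2^j$, so its $Z$-vector has norm at most $8\cdot16^j$. When the first part of (8) holds, the conditional standard deviation of $R_0'(k_j)$ is therefore at least
$$\frac{|\pi'(k_j)|}{8\cdot16^j}\ge\frac{\prod_{i<j}\delta_i}{4\cdot32^j}.$$

Bounding the Gaussian density by its maximum gives
$$\mathbb P(\mathcal E_j)\le\frac{160\cdot32^j\,\delta_j}{\prod_{i<j}\delta_i}=\frac5{16}\,2^{5j-3^{j+1}}\le\frac5{16}\,16^{-j}.$$
These probabilities sum to at most $1/48$. Conditional on $\Omega$, the success probability is thus at most $1/44$. Averaging over the internal randomness, some instance in $\Omega$ has success probability less than $1/40$. ∎
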